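# The Exact Bias of MDI Feature Importance in Breiman's Random Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean Decrease Impurity (MDI) gives positive importance to features that are pure noise. Li, Wang, Basu, Kumbier and Yu bounded the expected total importance of such features by $Cd\log(np)/m$, for trees of depth $d$ and minimum leaf size $m$ grown on $n$ samples with $p$ features. Their lower bound uses a specially built tree, so it leaves open how far the upper bound can be improved for the trees that Random Forests actually grow. We answer this question in the high-dimensional regime, including the constant. If every node examines $q$ candidate features, the expected total importance of the noisy features is asymptotic to $\frac32\operatorname{Var}(Y)\log(q)/m$. With bootstrapping it is asymptotic to $3\operatorname{Var}(Y)\log(q)/m$. The proof shows that greedy splitting on noise converges to a random parking process, which we solve exactly: a tree has $(\frac34+o(1))\,n/m$ leaves on average.

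## 1 Introduction

Random Forests (RFs) [2] are often used to decide which features deserve further study. The default tool for this is MDI [3], which credits each feature with the impurity removed by the splits made on it. Since splits are chosen to remove as much impurity as possible, features unrelated to the response also collect credit [4]. Reading an MDI score therefore requires knowing how much credit noise alone earns.

Li et al. [1] gave a finite sample answer. Let $G_0(T)$ be the total MDI of the noisy features in a tree $T$. They proved
$$\mathbb E\sup_T G_0(T)\le C\,\frac{d\log(np)}{m},\tag{1}$$
where the supremum runs over trees of depth at most $d$ with at least $m$ samples per leaf. Without the depth restriction, they also bounded the supremum below by $\log p/(Cm)$. That lower bound comes from a tree that bisects one fixed feature repeatedly and is greedy only at its last level. For Breiman's algorithm, their evidence for a $1/m$ law is a simulation.

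In this paper we determine the bias of Breiman's algorithm itself, to first order. Our lower bound shows that the rate $1/m$ cannot be improved. The matching upper bound shows that $d\log(np)$ can be replaced by $\log q$, where $q$ is the parameter `mtry`. We also cover the bootstrap, which (1) excludes, and find that it doubles the bias.

The main obstacle is dependence. A feature that lost at one node may be examined again at the next, on nearly the same samples, and the number of levels tends to infinity. We handle this by deleting one feature at a time and using a translation invariance of its split scores.

### 1.1 Related works

Earlier theory for MDI mostly concerns one of the following settings.

- **Population and fully grown trees.** Population MDI is studied in [5, 6, 10]. Scornet [6] also relates total MDI to explained variance, so that a fully grown tree distributes all the noise variance among the features. Agarwal et al. [12] express each feature's MDI as an $R^2$.
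- **Shallow trees.** Klusowski and Tian [7] study screening with stumps. Recent papers quantify the preference for continuous features at bounded depth [8] and for independent features in stumps [9].
- **Bounds uniform over trees.** These include (1) and the adaptive concentration bounds of Wager and Walther [13].

Out-of-bag corrections are proposed in [1, 11]. We know of no earlier result that determines the order of the bias for greedy trees whose leaf size and depth both grow.

Several of our ingredients have precedents. At a single node, the Ornstein–Uhlenbeck limit of the split criterion is classical [14], and the resulting preference for end cuts is discussed in [3, 15]. Our limiting process is a relative of Rényi's parking process [18]. It is also a truncated, continuous version of Aldous's critical beta-splitting tree [16]. The function $\psi$ in Section 3 is the analogue of the occupation formula for the harmonic descent chain of that tree [17].

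### 1.2 Organization

Section 2 sets up the problem and states the bias formula. Section 3 describes the shape of the trees and explains the constant. Section 4 discusses consequences and limitations. All proofs are in the Appendix.

## 2 The bias of MDI under greedy splitting

### 2.1 Background and notations

We observe $n$ i.i.d. copies $(\mathbf x_i,y_i)$ of $(X,Y)\in\mathbb R^p\times\mathbb R$. The set of relevant features is $S\subset[p]$, and the other features are *noisy*. Each tree gives sample $i$ a weight $w_i$, independently of the data, in one of two ways.

- *No bootstrap:* all $w_i=1$, and we put $b=1$. This covers subsampling, with $n$ read as the subsample size.
- *Bootstrap:* $w_i$ is the multiplicity of $i$ in $n$ draws with replacement, and we put $b=2$.

We identify a node with its set $I$ of samples of positive weight. Its weight is $N(I)=\sum_{i\in I}w_i$, and its mean is $\mu(I)=\sum_{i\in I}w_iy_i/N(I)$. Thresholding a feature splits $I$ into children $L$ and $R$. The *gain* of the split is $N(I)$ times the decrease in variance impurity:
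$$\mathrm{gain}=\frac{N(L)N(R)}{N(I)}\big(\mu(L)-\mu(R)\big)^2 .$$
A split is *admissible* if both children have weight at least $m$.

At each node, Breiman's algorithm draws $q$ distinct candidate features uniformly at random and makes the admissible split of largest gain among them. Ties are broken by the order of drawing and then by the threshold. A node with no such split is a leaf. For the resulting tree $T$, let $v(t)$ be the feature used at the inner node $t$, and put
$$\mathrm{MDI}(k,T)=\frac1n\sum_{t:\,v(t)=k}\mathrm{gain}(t),\qquad G_0(T)=\sum_{k\notin S}\mathrm{MDI}(k,T).$$
The MDI of a forest is an average over identically distributed trees, so it has the same expectation.

### 2.2 Exact first-order bias

Put $\ell=\log(np)$. The parameters $p,q,m,S$ may depend on $n$, and limits are taken as $n\to\infty$. We make three assumptions.

**(A1)** The noisy features are i.i.d. uniform on $[0,1]$ and independent of $(X_S,Y)$.

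**(A2)** $Y$ has a fixed sub-Gaussian law with variance $\sigma^2>0$.

**(A3)** $n/m\to\infty$, and each of $m$, $q$ and $mp/n$ grows faster than every power of $\ell$. If $S\neq\emptyset$, so does $p/(q|S|)$.

Assumptions (A1) and (A2) include the model of [1], a bounded regression function plus Gaussian noise. They also include binary labels, for which Gini importance is twice the quantity above.

For an example of (A3), let $n\le p\le n^{O(1)}$ and $m=n^\alpha$ with $0<\alpha<1$. Then (A3) allows the common choice $q=\sqrt p$ with up to $p^{0.49}$ relevant features. When $S=\emptyset$, the setting of the lower bound in [1], it allows every $q$ from $p^{0.01}$ to $p$. In particular it covers CART and bagging.

**Theorem 1.** *Under (A1)–(A3), Breiman's tree satisfies*
$$\mathbb E\,G_0(T)=\Big(\frac{3b}{2}+o(1)\Big)\frac{\sigma^2\log q}{m}.$$

*Proof sketch.* At almost every node, the winning gain is $(2+o(1))\,b\sigma^2\log q$, as for the largest of $q$ squared Gaussians. The factor $b$ is the limiting second moment of a weight. It remains to count the nodes, which depends on where the cuts fall. Theorem 2 below shows that their expected number is $(\frac34+o(1))\,n/m$. ∎

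A binary tree with that many nodes has depth at least of order $\log(n/m)$. So (1) exceeds the true bias by a factor at least of order $\log(n/m)\log(np)/\log q$.

## 3 The shape of a tree grown on noise

### 3.1 A solvable parking process

Define the *size* of a node as $x=N(I)/m$ and the *position* of a split as $\tau=\log(N(L)/N(R))$. A split is admissible exactly when
$$\tau\in J(x):=[-\log(x-1),\ \log(x-1)].$$
The standardized split criterion of a noisy feature is nearly stationary in $\tau$. This suggests an ideal process in which $\tau$ is uniform on $J(x)$.

Follow one sample down the ideal tree, entering each child with probability proportional to its size. The successive sizes form a Markov chain with kernel
$$P(x,dx')=\frac{\mathbf 1\{1\le x'\le x-1\}}{(x-x')\log(x-1)}\,dx',\qquad x>2,$$
stopped on reaching $[1,2]$. Define
$$\psi(x)=\frac{\log(x-1)}{x-2},\qquad x>1,$$
with $\psi(2)=1$.

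**Proposition 1.** *Let $f$ be continuous on $[1,2]$. Let $h(x)$ be the expected value of $f$ at the final state of the chain started at $x$. Then*
$$\lim_{x\to\infty}h(x)=\frac6{\pi^2}\int_1^2f(x)\psi(x)\,dx .$$

The choice $f(x)=1/x$ counts leaves per unit of size, and it gives
$$\frac6{\pi^2}\int_0^1\frac{-\log r}{1-r^2}\,dr=\frac6{\pi^2}\sum_{j\ge0}\frac1{(2j+1)^2}=\frac34.\tag{2}$$

### 3.2 Leaf sizes of Breiman's trees

The next theorem says that the ideal process gives the right answer for the real algorithm.

**Theorem 2.** *Assume (A1)–(A3). Pick a sample $i_*$ with probability $w_{i_*}/n$. The size of the leaf containing $i_*$ converges in distribution to the law with density $6\psi/\pi^2$ on $[1,2]$. The expected number of leaves is $(\frac34+o(1))\,n/m$.*

## 4 Discussion and future directions

In the regime (A3), Theorem 1 settles how far (1) can be improved for Breiman's algorithm. Making the total bias smaller than $\varepsilon\sigma^2$ requires a leaf size of about $\frac{3b}{2\varepsilon}\log q$, and that leaf size suffices.

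*Relationship to degrees of freedom.* Take $S=\emptyset$ and $b=1$, and let $\hat y_i$ be the fitted values of the forest. Each tree projects the responses onto its leaf indicators, so
$$\frac1{\sigma^2}\sum_i\operatorname{Cov}(\hat y_i,y_i)=1+\frac{n\,\mathbb EG_0(T)}{\sigma^2}\sim\frac{3n}{2m}\log q .$$
Under the null, this gives a formula for the growth of degrees of freedom with `mtry` that Mentch and Zhou [19] observed in simulations.

*Future directions.* Our result is a first-order asymptotic, and its error term may decay slowly. It does not cover bounded $m$, bounded $q$, or trees with more leaves than features. It also excludes the case where relevant features are offered at most nodes.

## Appendix: Proofs

### Proof of Proposition 1

We first show that the limit exists. Let $R$ be large. For $x>R$, the law $P(x,\cdot)$ conditioned on $[1,R]$ has an increasing density on an interval $[1,R']$ with $R'\ge R-1$. Hence
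$$P(x,[1,R_0])\le\frac{R_0}{R-2}\,P(x,[1,R])\qquad(R_0\le R).\tag{3}$$
So, from any start above $R$, the first state in $[1,R]$ lies in $[1,R_0]$ with probability at most $R_0/(R-2)$.

Start the chain above $4R$. By (3), its first state in $[1,4R]$ exceeds $3R$ with probability at least $1/5$. The mean decrement from a state $x\le4R$ is $(x-2)/\log(x-1)\le4R/\log R$. By Markov's inequality, the chain then stays above $2R$ for $\lfloor\frac18\log R\rfloor$ further steps with probability at least $1/2$.

From any state in $(2R,4R]$, the next state has density at least $1/(4R\log4R)$ on $[1,R]$. Summing over those steps, the first state in $[1,R]$ has density at least $c/(R-1)$ on all of $[1,R]$, for an absolute constant $c>0$. Therefore, for $x,\tilde x>4R$,
$$|h(x)-h(\tilde x)|\le(1-c)\operatorname*{osc}_{[R_0,\infty)}h+\frac{4\|f\|_\infty R_0}{R-2}.$$
Let $R\to\infty$ and then $R_0\to\infty$. The oscillation of $h$ at infinity is at most $1-c$ times itself, so a limit $h(\infty)$ exists.

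To identify it, note that $\psi$ is an invariant density. Indeed, for $x'>1$,
$$\int_{x'+1}^\infty\frac{\psi(x)\,dx}{(x-x')\log(x-1)}=\int_{x'+1}^\infty\frac{dx}{(x-2)(x-x')}=\psi(x').$$
Multiply by $h(x')$, integrate over $[1,R]$, and use $Ph=h$ on $(2,R]$. This gives
$$\int_1^2f\psi\,dx=\int_{[1,R]}h\,d\nu_R,\qquad \nu_R(\cdot)=\int_R^\infty\psi(x)P(x,\cdot)\,dx .$$
Taking $f=1$ shows that $\nu_R([1,R])=\int_1^2\psi=\pi^2/6$. By (3), $\nu_R([1,R_0])\to0$ for each fixed $R_0$. Letting $R\to\infty$ gives $\int_1^2f\psi=\frac{\pi^2}6h(\infty)$. ∎

### Preliminaries for Theorems 1 and 2

The argument has three parts. We approximate the split criterion of one feature by a Gaussian field, control the winning gains along one path, and then compare different cut positions along that path.

Center $Y$ so that $\mathbb EY=0$, and take $n$ large. The constants $c,C$ depend only on the law of $Y$. A quantity is *negligible* if it is smaller than every fixed power of $1/\ell$. Set
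$$D=\lceil\ell^{30}\rceil,\qquad\eta=\ell^{-1},\qquad\gamma=\ell^{-4},\qquad u_\pm=(2\log q\pm140\log\ell)^{1/2}.$$
Then $e^{-u_\pm^2/2}=\ell^{\mp70}/q$ and $u_+\le2\sqrt\ell$. By (A3), $u_\pm^2\sim2\log q$.

The *path* is the sequence $I_0\supset I_1\supset\cdots\supset I_H$ of nodes containing $i_*$. Write $x_s$ for the size of $I_s$ and $\tau_s$ for the position of its split. The candidate lists $\mathcal M_0,\mathcal M_1,\dots$ along the path may be taken i.i.d. and independent of the data, the weights and $i_*$. Given the data, the weights, these lists and $I_0,\dots,I_s$, the path enters each child with probability proportional to its weight. A node is *proper* if its size is at least $2+1/\ell$.

The probability that one of $\mathcal M_0,\dots,\mathcal M_{D-1}$ meets $S$ is at most $Dq|S|/p$, which is negligible. Outside this event, replacing the relevant features by fresh noisy ones does not change the first $D$ steps. **We therefore assume $S=\emptyset$ until the proof of Theorem 1.**

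Call a set $I$ *regular* if:

- $w_i,|y_i|\le\ell$ for all $i\in I$;
- $|\sum_{I}w_iy_i|\le\ell^{20}\sqrt{N(I)}$;
- when $N(I)\ge m$, also $|\sum_Iw_i^2y_i^2-b\sigma^2N(I)|\le N(I)/\ell$.

A *box* is a set of samples defined by at most $D+2$ threshold conditions on features.

**Lemma 1.** *With probability at least $1-(np)^{-10}$, every box is regular.*

*Proof.* Bootstrap weights are i.i.d. Poisson(1) weights conditioned on an event of probability at least $c/\sqrt n$. So it suffices to get failure probability $(np)^{-11}$ for i.i.d. weights. The first condition fails for some sample with probability smaller than every power of $1/(np)$.

Given the features, there are $\exp(O(\ell^{31}))$ boxes, and they are independent of $(w,y)$. For one box with weights at most $\ell$, the sub-Gaussian tail bound shows that the second condition fails with probability at most $2\exp(-c\ell^{39})$.

For the third condition, we need only consider boxes containing $n'\ge m/\ell$ of the original samples. The variables $w_i^2y_i^2-b\sigma^2w_i$ and $w_i-1$ are centered. Truncate $w_i$ and $y_i$ at $\ell$, which changes the means negligibly, and apply Hoeffding's inequality. Except with probability $\exp(-m/\ell^{C})$, both sums over the box are at most $n'/(2\ell)$ in absolute value. This implies the third condition, and a union bound finishes the proof. ∎

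For a regular $I$ with $N(I)\ge m$, let $a^I_i=w_i(y_i-\mu(I))\mathbf 1\{i\in I\}$ and $e^I=a^I/\|a^I\|_2$. The vector $a^I$ is within Euclidean distance $\ell^{21}$ of $(w_iy_i\mathbf 1\{i\in I\})_i$. Hence $\|a^I\|_2^2=b\sigma^2N(I)(1+O(1/\ell))$. For two such sets $I'\subset I$, it also follows that
$$\|e^I\|_\infty\le\frac{C\ell^2}{\sqrt{N(I)}},\qquad\langle e^I,e^{I'}\rangle=\sqrt{\frac{N(I')}{N(I)}}+O(1/\ell).\tag{4}$$
Define the *score* of a split of $I$ as $N(I)\,|\sum_{i\in L}e_i^I|/\sqrt{N(L)N(R)}$. Then
$$\mathrm{gain}=\frac{\|a^I\|_2^2}{N(I)}\,\mathrm{score}^2=b\sigma^2\big(1+O(1/\ell)\big)\,\mathrm{score}^2.\tag{5}$$
In particular, the algorithm maximizes the score.

We use the following theorem of Zaitsev [20, Theorem 1.1], in the coupling form given by Strassen's theorem. Let $V$ be a sum of independent centered vectors in $\mathbb R^j$, each of norm at most $\beta$, and let $\lambda>0$. Then $V$ can be coupled with a centered Gaussian vector $Z$ of the same covariance so that
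$$\mathbb P(\|V-Z\|_2>\lambda)\le Cj^{5/2}\exp\big(-c\lambda/(j^{5/2}\beta)\big).\tag{6}$$

**Lemma 2.** *Fix $(w,y)$ and at most $D$ regular sets $I_s$ of weight at least $m$. A column $\xi$ of i.i.d. uniform variables can be coupled with a centered Gaussian field $Z_s(\tau)$, $\tau\in\gamma\mathbb Z$, with covariance*
$$\mathbb E\,Z_s(\tau)Z_{s'}(\tau')=\langle e^{I_s},e^{I_{s'}}\rangle\exp(-|\tau-\tau'|/2),$$
*as follows. Say that a split of $I_s$ along $\xi$ matches the grid point $\tau$ if its position is within $2\gamma$ of $\tau$ and its score is within $\eta$ of $|Z_s(\tau)|$. With probability at least $1-(np)^{-10}$, for all $s$:*

1. *every split with both children of weight at least $m/2$ matches a grid point;*
2. *every grid point with $|\tau|\le\log(2N(I_s)/m)$ is matched by a split.*

*Proof.* For $\theta$ in the range $|\theta|\le\log(2N(I_s)/m)+2$, put $z=1/(1+\exp(-\theta))$ and
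$$V_s(\theta)=\sum_ie_i^{I_s}\,\frac{\mathbf 1\{\xi_i\le z\}-z}{\sqrt{z(1-z)}}.$$
This field has the stated covariance. Since $N(I_s)z(1-z)\ge cm$, (4) shows that each summand is $O(\ell^2/\sqrt m)$, which is negligible.

With probability $1-O((np)^{-18})$, any two entries of $\xi$ differ by more than $(np)^{-20}$. Every split is then made by a threshold that is a multiple of $(np)^{-20}$. Apply Bernstein's inequality and a union bound to these thresholds and to the grid points in the range. Except with probability $\exp(-c\ell^2)$, all of them satisfy:

- the split at $z$ has position within $\gamma$ of $\theta$;
- $|V_s(\theta)|\le\ell$;
- $|V_s(\theta)-V_s(\tau)|\le\eta/3$ for the nearest grid point $\tau$ in the range, since this difference has variance at most $\gamma$.

By the first statement and monotonicity, the range contains every split in part 1. Since $\sum_ie_i^{I_s}=0$, the score of the split at $z$ is $|V_s(\theta)|(1+O(\gamma))$.

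Finally, apply (6) with $\lambda=\eta/3$ to the values $V_s(\tau)$ at all grid points in the ranges. The dimension is at most $\ell^C$ and $\beta$ is negligible. Extend the resulting Gaussian vector to the whole grid. ∎

Lemma 2 gives two bounds for a fixed regular set of weight at least $m$ and for $1\le u\le2\sqrt\ell$. A union bound over the grid gives
$$\mathbb P(\text{some split with children of weight}\ge m/2\text{ has score}\ge u)\le C\ell^5e^{-u^2/2}.\tag{7}$$
If the set is proper, the grid point $0$ gives
$$\mathbb P(\text{some admissible split has score}\ge u)\ge c\,\ell^{-1/2}e^{-u^2/2}.\tag{8}$$

The next lemma absorbs the coupling error $\eta$. Its proof uses the density argument of [21].

**Lemma 3.** *Let $Z_j$ be finitely many jointly Gaussian standard variables, let $0\le g_j\le2\sqrt\ell$, and put $U=\max_j(|Z_j|-g_j)$. Then $\mathbb P(U\ge-\eta)\le(1+C\ell^{-1/2})\,\mathbb P(U>\eta)$.*

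*Proof.* Add the variables $-Z_j$ to the family to remove the absolute values. Among identical variables, keep one with the smallest $g_j$. Write $\varphi$ for the standard normal density. Then $U$ has density
$$f_U(t)=\sum_j\varphi(t+g_j)\,\mathbb P\big(Z_i\le t+g_i\text{ for all }i\mid Z_j=t+g_j\big).$$
Each conditional probability is nondecreasing in $t$, because all correlations are at most 1. So $f_U(t')\ge cf_U(t)$ whenever $-\eta\le t\le t'\le\eta+\ell^{-1/2}$. Integrating gives $\mathbb P(|U|\le\eta)\le C\eta\sqrt\ell\,\mathbb P(U>\eta)$. ∎

For a feature $k$, the *$k$-deleted path* $I_0^k\supset I_1^k\supset\cdots$ is obtained by removing $k$ from every candidate list. It does not depend on column $k$. It agrees with the true path up to and including the first node at which the true path selects $k$.

Call the path *good* if each of its nodes $I_s$ with $s<D$ satisfies the following.

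- It is regular, and its split, if any, has score at most $u_+$.
- If it is proper, at least two candidates have an admissible split with score at least $u_-$.
- If it is proper, its selected feature was not selected earlier on the path.

**Lemma 4.** *The path is good with probability at least $1-\ell^{-30}$.*

*Proof.* By Lemma 1, it suffices to bound three kinds of failure jointly with the event that all boxes are regular.

*Low scores.* Condition on $(w,y)$ and the candidate lists. A node at depth $s<D$ is described by $s$ triples (feature, rank of the cut, side), so there are $\exp(O(\ell^{31}))$ descriptions. For a fixed description, the node depends on at most $D$ columns. Suppose it is regular and proper. By (8), each of the other candidates in $\mathcal M_s$, at least $q-D$ in number, independently reaches score $u_-$ with probability at least $\ell^{69}/q$. Fewer than two do so with probability at most $\exp(-\ell^{68})$. The union bound is negligible.

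*High scores at a first selection.* Apply (7) to column $k$ at each node of the $k$-deleted path where $k$ was drawn, and sum over $k$. Some first selection has score above $u_+$ with probability at most $Dq\cdot C\ell^{5}\ell^{-70}/q\le C\ell^{-35}$.

*Repeated selections.* It remains to exclude that the first two selections of some feature $k$ occur at steps $s<s'<D$, both with score at least $u_-$. Suppose the path goes left at step $s$; the other case is symmetric. Condition on everything except column $k$, which fixes $I_s^k$. Divide the possible ranks of the cut in this node into blocks of $B=\lfloor m\ell^{-43}\rfloor$ consecutive ranks, and fix one block $(j,j+B]$.

Reveal the set $A$ of the $j$ lowest samples of $I^k_s$ in column $k$, and the order of the remaining samples of $I_s^k$. This determines the best admissible cut in the block and its score. By (7), that score is at least $u_-$ with probability at most $\ell^C/q$. It also determines the node $I$ reached at step $s'$ by making this cut and then continuing without $k$. The order of $A$ in column $k$ is still uniform.

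Put $A'=I\cap A$ and $Q=I\setminus A$, so that $N(Q)\le m\ell^{-42}$. An admissible split of $I$ along $k$ has children $L$ and $R=R'\cup Q$. Here $(L,R')$ is a split of $A'$ with both weights at least $m/2$. All these sets are boxes, so regularity gives
$$|\mu(R)-\mu(R')|=\frac{N(Q)}{N(R)}\,|\mu(Q)-\mu(R')|\le\frac{2\ell^{20}\sqrt{N(Q)}}{N(R)}.$$
Removing $Q$ therefore changes $\sqrt{\mathrm{gain}}$ by a factor $1+O(1/\ell)$ and an additive $O(1/\ell)$. By (5), a score of at least $u_-$ in $I$ forces a score of at least $u_--C\ell^{-1/2}$ in $A'$. By (7), this has conditional probability at most $\ell^C/q$.

Feature $k$ is drawn at both steps with probability $(q/p)^2$. Summing over $k$, $s$, $s'$, the side and the block gives at most
$$2pD^2\Big(\frac qp\Big)^2\Big(\frac nB+1\Big)\Big(\frac{\ell^C}q\Big)^2\le\ell^{C'}\frac n{mp},$$
which is negligible by (A3). ∎

Let $g_s^k$ be the winning score at step $s$ of the $k$-deleted path. Call a step $s<D$ *usable for $k$* if $k\in\mathcal M_s$ and, for every $s'\le s$, the node $I^k_{s'}$ is regular and proper and $g^k_{s'}\in[u_-,u_+]$. This property does not depend on column $k$.

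Call a step of the true path *counted* if it is the first selection of some feature $k$ and is usable for $k$. Whether step $s$ is counted is known before the path chooses a child of $I_s$. On a good path, every proper step $s<D$ is counted, because $g_s^k$ is then the score of the second best candidate.

Let $\Lambda_n(A\times W)$ be the expected number of counted steps with $x_s\in A$ and $\tau_s\in W$. Write $W^\delta$ for the closed $\delta$-neighborhood of $W$. The next lemma is the key step.

**Lemma 5.** *Fix $\delta\in(0,1)$. Let $A\subset(2,\infty)$ be an interval. Let $W,W'$ be bounded intervals of equal length such that $(W')^\delta\subset J(x)$ for all $x\in A$. Put*
$$A^+=A\cup\{x':\ x+1\le x'\le(1+\delta)x\text{ for some }x\in A\}.$$
*Then, uniformly in $A$, $W$ and $W'$,*
$$\Lambda_n(A\times W)\le(1+o(1))\,\Lambda_n\big(A^+\times(W')^\delta\big)+o(1).$$

*Proof.* Fix $k$ and condition on everything except column $k$. Let $\mathcal U$ be the set of steps usable for $k$ at which the $k$-deleted path has size in $A$. If $\mathcal U$ is empty, $k$ contributes nothing to the left side. Otherwise apply Lemma 2 to column $k$ and the nodes $I_s^k$ with $s\le\max\mathcal U$.

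Suppose the coupling succeeds and $k$ is selected at a counted step in $A\times W$. Then the event
$$E=\{|Z_s(\tau)|\ge g_s^k-\eta\text{ for some }s\in\mathcal U\text{ and some grid point }\tau\in W^{2\gamma}\}$$
occurs. The field is stationary in $\tau$, jointly over all $s$, and the numbers $g_s^k$ are fixed by the conditioning. Shifting the field and applying Lemma 3 gives $\mathbb P(E)\le(1+o(1))\,\mathbb P(E')$, where
$$E'=\{|Z_s(\tau)|>g_s^k+\eta\text{ for some }s\in\mathcal U\text{ and some grid point }\tau\in(W')^{3\gamma}\}.$$

Now suppose the coupling succeeds and $E'$ occurs at $(s,\tau)$. Then $k$ has an admissible split of $I_s^k$ that strictly beats every other candidate. So the true path first selects $k$ at some step $s'\le s$, and this step is counted. Its split matches a grid point $\tau'$ with $|Z_{s'}(\tau')|\ge u_--\eta$. There are two cases.

- If $N(I^k_{s'})\le(1+\delta)N(I^k_s)$ and $|\tau'-\tau|\le\delta/2$, then $(x_{s'},\tau_{s'})\in A^+\times(W')^\delta$. Here we use that each split lowers the size by at least 1.
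- Otherwise, by (4), the correlation of $Z_s(\tau)$ and $Z_{s'}(\tau')$ is at most some $\rho=\rho(\delta)<1$ in absolute value.

Two standard Gaussians with such a correlation both exceed $u$ in absolute value with probability at most $4\exp(-u^2/(1+\rho))$. Take $u=u_--\eta$ and sum over the at most $\ell^C$ pairs of indices. The second case and the failure of the coupling together have probability at most $\ell^Cq^{-2/(1+\rho)}$.

Take expectations and sum over $k$. The set $\mathcal U$ is nonempty for at most $Dq$ features. So the total error is at most $\ell^{C}q^{1-2/(1+\rho)}$, which tends to zero by (A3). ∎

**Lemma 6.**

1. *$\mathbb E\min(H,D)\le C\ell^2$. Hence the path is good and has $H<D$ with probability at least $1-C\ell^{-28}$.*
2. *Let $K_1\ge3$ and $K\ge8K_1$. The probability that a counted step leads from a size above $K$ to a size at most $K_1$ is at most $CK_1/K$.*
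3. *Fix $\varepsilon>0$ and $K$. Under any weak subsequential limit $\Lambda$ of the restrictions of $\Lambda_n$ to $[2+\varepsilon,K]\times\mathbb R$, the conditional law of $\tau$ given $x$ is uniform on $J(x)$.*

*Proof.* Apply Lemma 5 with $\delta=1/2$, $A=[2^j,2^{j+1})$ for $j\ge2$, and $W'=[-\frac12,\frac12]$. A split with $|\tau|\le1$ multiplies the size by at most $e/(1+e)$. So any path has at most five such splits at sizes in $A^+\subset[2^j,2^{j+2})$. Hence, for every unit interval $W$,
$$\Lambda_n\big([2^j,2^{j+1})\times W\big)\le6.\tag{9}$$

For part 1, sum (9) over $O(\ell)$ values of $j$ and $O(\ell)$ unit intervals. There are at most two splits at sizes below 4, and paths that are not good contribute at most $D\ell^{-30}$. The second claim follows from Markov's inequality and Lemma 4.

For part 2, consider a step of the stated kind from a size in $[2^j,2^{j+1})$. It has $|\tau|\ge\log(2^j/K_1-1)$. It must also enter the smaller child, which has conditional probability at most $e^{-|\tau|}$. By (9), the expected number of such steps is at most $CK_12^{-j}$. Now sum over $j$ with $2^{j+1}>K$.

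For part 3, the restricted measures have mass at most $K$. They are supported on a compact subset of $\{\tau\in J(x)\}$. Let $\bar\Lambda$ be the $x$-marginal of $\Lambda$. Let $A$ be a relatively open subinterval of $[2+\varepsilon,K]$ whose relative boundary is $\bar\Lambda$-null, and let $W$ be a short open interval.

For $\delta<1/K$ we have $A^+=A$. Pass to the limit in Lemma 5 and let $\delta\to0$. This gives $\Lambda(A\times W)\le\Lambda(A\times W')$ for every closed interval $W'$ of length $|W|$ in the interior of $J(\inf A)$. Averaging over the location of $W'$,
$$\Lambda(A\times W)\le\frac{\bar\Lambda(A)\,|W|}{|J(\inf A)|-|W|}.$$
Subdividing $A$ and $W$ shows that $\Lambda\le\bar\Lambda(dx)\,d\tau/|J(x)|$ on $\{\tau\in J(x)\}$. The two measures have the same total mass there, so they are equal. ∎

### Proof of Theorem 2

Let $f$ be bounded and continuous on $[1,\infty)$, and define $h$ from its restriction to $[1,2]$ as in Proposition 1. Then $h$ is bounded, and it is continuous except possibly at 2. With $z=1/(1+e^{-\tau})$, put
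$$\Psi(x,\tau)=z\,h(zx)+(1-z)\,h((1-z)x)-h(x).$$
This is the conditional mean of $h(x_{s+1})-h(x_s)$ for a split at $(x,\tau)$. The identity $Ph=h$ says that $\Psi(x,\cdot)$ has average zero on $J(x)$.

Fix $K_1\ge3$, $K\ge8K_1$ and $\varepsilon\in(0,1)$. By Lemma 6(1), we may ignore paths that are not good or have $H\ge D$, at a cost of $o(1)$. Let $s_1$ be the first index with $x_s\le K$, and let $s_2$ be the first with $x_s<2+\varepsilon$. All steps before $s_2$ are counted. Telescoping gives
$$\mathbb E\,[h(x_{s_2})-h(x_{s_1})]=\int_{[2+\varepsilon,K]\times\mathbb R}\Psi\,d\Lambda_n+o(1).$$
By Lemma 6(3), every subsequential limit gives zero mass to the discontinuities of $\Psi$ and integrates $\Psi$ to zero. So the right side tends to zero.

Since $x_0=n/m>K$ eventually, Lemma 6(2) gives $\mathbb P(x_{s_1}\le K_1)\le CK_1/K+o(1)$. A node with size in $[2,2+\varepsilon]$ has a parent of size at least 3. Apply Lemma 6(2) to parents of size above $K$ and Lemma 6(3) to the others. This gives
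$$\limsup_n\ \mathbb P(\text{the path visits }[2,2+\varepsilon])\le CK_1/K+C_K\varepsilon.\tag{10}$$
If the path avoids this interval, then $I_{s_2}$ is the leaf. Therefore
$$\limsup_n|\mathbb Ef(x_H)-h(\infty)|\le\sup_{x\ge K_1}|h(x)-h(\infty)|+C\|f\|_\infty\Big(\frac{K_1}K+C_K\varepsilon\Big).$$
Let $\varepsilon\to0$, then $K\to\infty$, then $K_1\to\infty$. Proposition 1 gives the limit law.

Given the tree, a leaf of size $x$ contains $i_*$ with probability $xm/n$. So the expected number of leaves is $(n/m)\,\mathbb E[1/x_H]$, and (2) completes the proof. ∎

### Proof of Theorem 1

We now allow $S\ne\emptyset$ again. Call a leaf *typical* if its path is good, has fewer than $D$ splits, and has no relevant candidate. By Lemma 6(1) and the reduction to $S=\emptyset$, the expected number of atypical leaves is at most $C\ell^{-28}n/m$. The bound $\mathbb E\min(H,D)\le C\ell^2$ also remains valid.

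**Proof of the lower bound.** The paths to any $j$ leaves contain at least $j-1$ inner nodes in total. By (10), the expected number of inner nodes that are not proper is $o(n/m)$. By Theorem 2, the paths to typical leaves therefore contain at least $(\frac34-o(1))\,n/m$ proper inner nodes in expectation. Each of these splits on a noisy feature with score at least $u_-$. By (5),
$$n\,\mathbb EG_0(T)\ge\Big(\frac34-o(1)\Big)\frac nm\cdot2b\sigma^2\log q .$$

**Proof of the upper bound.** Every split on the path to a typical leaf has score at most $u_+$. By Theorem 2 and (5), these splits contribute at most $(\frac34+o(1))\frac nm\cdot2b\sigma^2\log q$ to $n\,\mathbb EG_0(T)$.

All other splits belong to the pruned tree $T'$ whose inner nodes are the ancestors of atypical leaves. These nodes are of three kinds.

- *Size at least $\ell^{10}$ and depth less than $D$.* Each contains $i_*$ with probability at least $\ell^{10}m/n$. Their expected number is therefore at most $\ell^{-10}(n/m)\,\mathbb E\min(H,D)$.
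- *Size less than $\ell^{10}$.* There are at most $\ell^{10}$ of these per atypical leaf.
- *Depth at least $D$.* All leaves below these are atypical, so there are no more of them than atypical leaves.

Thus $T'$ has at most $C\ell^{-8}n/m$ inner nodes in expectation.

We claim that, with probability at least $1-(np)^{-10}$, every tree with $j$ inner nodes satisfies $nG_0\le\ell^6j$. Condition on the weights, the responses and the relevant features, and assume $w_i,|y_i|\le\ell$ for all $i$. Fix the shape of the tree and the feature and cut rank at each node. There are at most $(4np)^j$ choices.

Reveal the splits from the root down. At a split on a noisy feature, each child is a uniformly random subset of the node with prescribed cardinality. Indeed, permuting that column within the node leaves all earlier splits unchanged. Apply Hoeffding's inequality for sampling without replacement to the values $w_i(y_i-\mu(I))$ in the child with fewer samples. These values are bounded by $2\ell^2$ and sum to zero over the node, so
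$$\mathbb P(\mathrm{gain}>t\mid\text{earlier splits})\le2\exp\big(-t/(16\ell^4)\big).$$
Hence $\exp(\mathrm{gain}/(32\ell^4))$ has conditional mean at most 3. It follows that $\mathbb P(nG_0>\ell^6j)\le3^j\exp(-\ell^2j/32)$, and summing over all choices and all $j\ge1$ proves the claim.

On the event in the claim, $T'$ contributes at most $C\ell^{-2}n/m$ to $n\,\mathbb EG_0(T)$. On its complement, $G_0(T)\le n^{-1}\sum_iw_iy_i^2$, and the Cauchy–Schwarz inequality bounds the contribution by $o(1)$. Dividing by $n$ gives the upper bound and completes the proof. ∎
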